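# Nearly Tight Rates for Asynchronous Optimization with a Hub, on Every Graph and for Every I.I.D. Activation Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected network of $N$ agents minimizes the average of private smooth convex costs plus a strongly convex regularizer. The regularizer is known to a hub, which is one agent or a clique. At each step, an i.i.d. random subset of agents wakes up and broadcasts to its neighbors, and the algorithm has no control over this subset. For every graph and every activation law under which each agent can wake up, we determine the time needed by the best linear-span algorithm with unrestricted message sizes. When the condition number $\kappa$ exceeds a constant times $N\ln^2N$, a relative accuracy $\varepsilon\le1/\kappa$ takes of order $Q\sqrt\kappa\ln(1/\varepsilon)$ steps, up to a factor $(\ln N)^{3/2}$. Here $Q$ measures how fast the hub can estimate an average from the agents that happen to answer it. On chordal graphs, with a suitable hub, the result also holds for smooth problems. The lower bound uses a quadratic problem on tensors, on which the progress of any span algorithm is bounded by a renewal process. It can exceed by a power of $N$ the bound obtained from the waiting times of groups of agents.

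## I. Introduction

Let $\mathcal X$ be a Euclidean space and let $V=\{1,\dots,N\}$ be the vertex set of a graph. We study the problem

$$
\min_{x\in\mathcal X}\ F(x)=\frac1N\sum_{n\in V}f_n(x)+g(x)+\frac\mu2\|x\|^2 . \tag{1}
$$

The smooth convex function $f_n$ is private to Agent $n$. The convex function $g$ is known to a set $H$ of mutually adjacent agents, called the *hub*. The hub may be a single agent in an arbitrary graph, or all the agents of a complete graph.

We work in the asynchronous model of Bianchi, Hachem and Iutzeler [1]. At step $t$, the agents of a random set $\xi^t$ compute and broadcast, without waiting for a reply. The sets $\xi^t$ are i.i.d., and the agents may be correlated in any way within one step. It is shown in [1] that a primal-dual method converges almost surely in this model, and rates are left open. We ask for the best rate that any algorithm can achieve, given the graph and the law of $\xi^t$.

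The answer comes from a statistical problem. Suppose that the hub asks every agent for a number, waits $h$ steps, and estimates the average from the replies. Let $e(h)$ be the minimax root-mean-square error of linear estimators, and let $Q=\sup_h(h+1)e(h)$. Let $\kappa$ be the condition number, assumed larger than a constant times $N\ln^2N$. We prove the following.

1. Every linear-span algorithm needs $\Omega(Q\sqrt\kappa\ln(1/\varepsilon))$ steps, even with unlimited local computation and message sizes.
2. An explicit algorithm needs $O(Q\sqrt\kappa(\ln N)^{3/2}\ln(\kappa/\varepsilon))$ steps. Its hub knows the graph, the activation law and the step number, and a message may carry $O(N)$ vectors.
3. The same constant governs the case $g=0$ when the hub is a balanced separator, and every chordal graph has such a hub. It also governs, up to logarithms, convex problems in which every agent has in addition a private Lipschitz term.
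4. Neither the wake-up probabilities of the agents nor the waiting-time bound for groups gives the rate. Both can be wrong by a power of $N$.

Random coordinate updates of averaged operators were developed in [1]–[3], and linear rates under error bounds appear in [4]. Optimal rates for synchronous networks were obtained in [5]. The accelerated asynchronous method of [6] uses independent Poisson clocks on nodes and edges.

When the algorithm chooses one function per step and there is no network, the optimal dependence on $\kappa$ is $\sqrt{N\kappa}$ [7], [8]. Methods for an arbitrary sampling law are given in [9], [10]. Their bounds depend on the second moments of a single step, and they come with no matching lower bound for a general law. We know of no earlier characterization for a general law, even on the complete graph.

The lower bounds of [5], [7], [11] distribute the links of Nesterov's chain [12] between two groups of agents. We keep this idea and the algorithm model of [5], but let the chain run through tensor powers of a Euclidean space. Our algorithm combines the negative momentum of [8], its loopless form [13], nested reference points as in [14], and the debiasing device of [15].

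Section II gives the model and the main results. Section III presents the algorithm and Section IV the lower bound. Section V computes or bounds $Q$ in four examples. The longer proofs are in the Appendix.

## II. The Rate of Asynchronous Optimization

### A. Problem statement

We write $\Gamma_0(\mathcal X)$ for the set of proper lower semicontinuous convex functions, and $\operatorname{prox}_g(x)=\arg\min_y\{g(y)+\frac12\|y-x\|^2\}$.

**Assumption 1.** Each $f_n$ is convex with an $L$-Lipschitz gradient, $g\in\Gamma_0(\mathcal X)$, and $\mu>0$.

**Assumption 2.** The graph is undirected and connected, $N\ge2$, and $H$ is a nonempty clique.

**Assumption 3.** The sets $\xi^1,\xi^2,\dots\subset V$ are i.i.d., and $\mathbb P(n\in\xi^1)>0$ for every $n$.

We set $\kappa=L/\mu$ and $J=\lceil\log_4N\rceil$. The minimizer of $F$ is $x^\star$ and the minimum is $F^\star$.

In a *span algorithm*, the memory of each agent is a linear subspace of $\mathcal X$, initially $\{0\}$. At step $t$, each $n\in\xi^t$ does the following.

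- Any finite number of times, it picks $x$ in its memory and $\gamma>0$, and adds $\nabla f_n(x)$ or $\operatorname{prox}_{\gamma f_n}(x)$ to its memory. A hub agent may also add $\operatorname{prox}_{\gamma g}(x)$.
- It then sends any vectors of its memory, with labels, to its neighbors. They can use these vectors from step $t+1$ on.

Each agent outputs a vector of its memory. Agents may know the graph, $H$, the activation law, the parameters of the problem class, the step number and a common random seed. Our lower bounds use only the span restriction. They hold even if the agents' choices depend on the instance and on all future activations.

Let $T^\star(\kappa,\varepsilon)$ be the least $t$ for which some span algorithm has the following property. For every instance in every dimension, with probability at least $2/3$, every output $x$ after step $t$ satisfies

$$
\|x-x^\star\|^2\le\varepsilon\|x^\star\|^2 .
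$$

### B. The polling constant

A *wake-up* is a pair $(n,t)$ with $n\in\xi^t$. We write $\alpha\preceq\alpha'$ if there is a sequence of wake-ups from $\alpha$ to $\alpha'$ whose times strictly increase and whose consecutive agents are equal or adjacent. The case $\alpha=\alpha'$ is included.

For $s\le t$, let $U(s,t]$ be the set of agents having a wake-up $\alpha$ such that $\alpha'\preceq\alpha\preceq\alpha''$, where $\alpha'$ and $\alpha''$ are hub wake-ups with times in $(s,t]$. These are the agents that can receive a question from the hub and return an answer within the window. The set $U(s,t]$ grows with the window and depends only on $\xi^{s+1},\dots,\xi^t$. We write $U_h=U(0,h]$. If $H=V$, then $U_h=\xi^1\cup\dots\cup\xi^h$.

For a family $\varphi=(\varphi_n)_{n\in V}$ of numbers or vectors, set

$$
\bar\varphi=\frac1N\sum_n\varphi_n,\qquad \|\varphi\|_V^2=\frac1N\sum_n\|\varphi_n\|^2 .
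$$

The *polling error* and the *polling constant* are

$$
e(h)^2=\min_w\ \max_{\varphi\in\mathbb R^V,\ \|\varphi\|_V\le1}\ \mathbb E\Big(\sum_{n\in U_h}w_n\varphi_n-\bar\varphi\Big)^2,
\qquad Q=\sup_{h\ge0}\,(h+1)\,e(h). \tag{2}
$$

The weights $w_n$ are real functions of $U_h$ and may be negative. The minimum is attained by coercivity. Allowing the weights to depend on further randomness does not change it, since one can take their conditional expectation given $U_h$. In particular $e$ is nonincreasing, and $e(0)=1$.

**Lemma 1.** We have $1\le Q<\infty$, and $T_c:=\mathbb E\min\{h:U_h=V\}\le6QJ\sqrt N$.

*Proof.* Taking $w_n=1/N$ if $U_h=V$ and $w=0$ otherwise gives $e(h)^2\le\mathbb P(U_h\ne V)$. This probability decays exponentially by Assumptions 2 and 3, so $Q<\infty$.

Testing (2) on $\varphi=\sqrt N\,\mathbf 1_{\{n\}}$ gives $\mathbb P(n\notin U_h)\le Ne(h)^2$, which is at most $1/4$ for $h=\lfloor2Q\sqrt N\rfloor$. Disjoint windows are independent, so $T_c\le h\sum_{k\ge0}\min(1,N4^{-k})\le3hJ$. ∎

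### C. Main result

We call $H$ a *balanced separator* if $V\setminus H$ splits into two possibly empty sets, each of size at most $2N/3$, with no edge between them.

**Theorem 1.** There are universal constants $c,C>0$ with the following property. Under Assumptions 1–3, if $\kappa\ge CN\ln^2N$ and $0<\varepsilon\le1/16$, then

$$
c\,Q\sqrt\kappa\,\ln\frac1\varepsilon\ \le\ T^\star(\kappa,\varepsilon)\ \le\ C\,Q\sqrt\kappa\,(\ln N)^{3/2}\ln\frac\kappa\varepsilon . \tag{3}
$$

If $H$ is a balanced separator, (3) also holds for the subclass $g=0$.

The upper bound is proved in Section III and the lower bound in Appendix C.

**Remark 1.** When $g=0$, the hub is not part of the problem and can be chosen freely. Every chordal graph has a clique whose removal leaves components of size at most $N/2$ [16], and such a clique is a balanced separator. Theorem 1 therefore covers the smooth problem on complete graphs, stars, trees and interval graphs, for every activation law.

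### D. Private nonsmooth terms

Consider now the objective

$$
F=g+\frac1N\sum_n(f_n+g_n).
$$

The functions $f_n$ and $g$ are as before, with $L\ge0$. Each $g_n$ is convex and $M_n$-Lipschitz, with $\frac1N\sum_nM_n^2\le M^2$, and Agent $n$ may use $\operatorname{prox}_{\gamma g_n}$. We assume that $F$ has a minimizer of norm at most $R$. Define $T^\star_{\rm cvx}$ like $T^\star$, with the requirement $F(x)-F^\star\le\varepsilon$.

**Theorem 2.** Let Assumptions 2 and 3 hold, and set $\kappa_\varepsilon=LR^2/\varepsilon+M^2R^2/\varepsilon^2$. There are universal constants $c,C>0$ such that, if $\kappa_\varepsilon\ge CN\ln^2N$, then

$$
c\,Q\sqrt{\kappa_\varepsilon}\le T^\star_{\rm cvx}\le C\,Q\sqrt{\kappa_\varepsilon}\,(\ln N)^{3/2}\ln\kappa_\varepsilon .
$$

The proof is in Appendix D.

## III. A Multilevel Algorithm

### A. Unbiased polls

Since $H$ is a clique, its members share the record of all hub broadcasts. Each of them can compute the state of the algorithm from this record when it wakes up.

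During a window $(s,t]$, awake hub agents broadcast the current question. Every awake agent that knows the question broadcasts it, together with its own answer and all the answers it has received. After step $t$, the record contains exactly the answers of $U(s,t]$. A *complete poll* continues until all agents have answered, which takes $T_c$ steps on average.

**Lemma 2.** For every integer $j\ge0$, there is a poll of expected length at most $35\cdot2^jQ$ whose result $\hat\varphi$ satisfies, for every family of vector answers,

$$
\mathbb E\hat\varphi=\bar\varphi,\qquad \mathbb E\|\hat\varphi-\bar\varphi\|^2\le4^{-j}\|\varphi\|_V^2 .
$$

*Proof.* The bound in (2) extends to vectors coordinate by coordinate. Let $\|\varphi\|_V=1$ and $h=\lceil2^{j+2}Q\rceil$. Denote by $Y_i$ the optimal estimator for a window of length $2^ih$. Its root-mean-square error is at most $2^{-i}Q/h$.

Following [15], draw $I\ge1$ with $\mathbb P(I=i)=2\cdot3^{-i}$, and use three successive windows to form

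$$
\hat\varphi=Y_0+\tfrac12\,3^{I}\,(Y_I-Y'_{I-1}),
$$

where $Y'_{I-1}$ is an independent copy of $Y_{I-1}$. The mean telescopes to $\lim_i\mathbb EY_i=\bar\varphi$. The variance is at most

$$
(Q/h)^2\Big(1+\tfrac92\sum_{i\ge1}(3/4)^i\Big)\le16(Q/h)^2\le4^{-j}.
$$

The expected length is $h+\frac32h\,\mathbb E2^I=7h\le35\cdot2^jQ$. ∎

Write $f=\frac1N\sum_nf_n$ and $\psi=g+\frac\mu2\|\cdot\|^2$. We denote by $\mathrm{Poll}_j(x,y)$ the result of Lemma 2 for the answers $\nabla f_n(x)-\nabla f_n(y)$. Polls are run one after another. Each starts at a stopping time, so its randomness is independent of the past.

### B. The algorithm

The algorithm keeps $J$ reference points. The point $y_j$ moves about once in $2^j$ iterations, and a vector $d_j$ estimates $\nabla f(y_j)-\nabla f(y_{j+1})$. Set

$$
\pi_j=2^{-j}\ \ (1\le j<J),\qquad \pi_J=2^{1-J},\qquad
r=\frac1{20\sqrt{\kappa J}},\qquad \theta=2rJ,\qquad \eta=\frac{2r}\mu .
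$$

Exact values of $\nabla f$ are obtained by complete polls.

> **Multilevel Polling**
>
> Initialization: compute $x^0=\operatorname{prox}_{\psi/L}(-\nabla f(0)/L)$. Set $z=y_1=\dots=y_J=x^0$, $d_0=\dots=d_{J-1}=0$ and $d_J=\nabla f(x^0)$.
>
> Repeat:
>
> 1. Set $y_0=\theta z+(1-\theta)\sum_{j=1}^J\pi_jy_j$.
> 2. Draw $i\in\{0,\dots,J-1\}$ with probability $\pi_{i+1}$, and set
> $$G=\sum_{j=1}^Jd_j+\frac{\mathrm{Poll}_i(y_i,y_{i+1})-d_i}{\pi_{i+1}} .$$
> 3. Set $z^+=\operatorname{prox}_{\eta\psi}(z-\eta G)$ and $u=y_0+\theta(z^+-z)$. Replace $z$ by $z^+$.
> 4. Independently, draw $\ell\in\{1,\dots,J\}$ with probability $\pi_\ell$. Set $d_\ell=\mathrm{Poll}_\ell(u,y_{\ell+1})$ if $\ell<J$, and $d_J=\nabla f(u)$ if $\ell=J$. Set $y_1=\dots=y_\ell=u$, and $d_j=0$ for $j<\ell$.
>
> Output: $\hat y=\frac1J\sum_{j=1}^Jy_j$, sent to all agents by a last complete poll.

**Theorem 3.** Let Assumptions 1–3 hold and let $\kappa\ge N$. An iteration lasts at most $82QJ$ steps on average. After $k$ iterations,

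$$
\mathbb EF(\hat y)-F^\star\le8L(1-r)^k\|x^\star\|^2 .
$$

The proof is in Appendix A.

By strong convexity, $\mathbb E\|\hat y-x^\star\|^2\le16\kappa(1-r)^k\|x^\star\|^2$. Take $k=\lceil r^{-1}\ln(96\kappa/\varepsilon)\rceil$. The total expected time is at most $82QJk+3T_c$. By Markov's inequality, the accuracy requirement fails with probability at most $1/6$, and the time exceeds six times this bound with probability at most $1/6$. This proves the upper bound in (3).

## IV. A Tensor Lower Bound

### A. Families whose mean is hard to reach

For a nonempty set $A\subset V$, define $e_A$ and $Q_A$ as in (2), with $\varphi$ restricted to vanish outside $A$. Let $K=\mathbb R^N$. Given vectors $v_n\in K$, put

$$
Z(s,t]=\operatorname{span}\{v_n:n\in U(s,t]\}.
$$

Minimax duality provides a family whose mean lies at mean squared distance $e_A(h)^2$ from $Z(0,h]$. We need this distance to be a fixed fraction of the norm of the mean. The next lemma, proved in Appendix B, shows that this costs only a constant factor.

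**Lemma 3.** There exist $h\ge0$ and $v\in K^V$, vanishing outside $A$, such that

$$
\|v\|_V=1,\qquad (h+1)\|\bar v\|\ge Q_A/5,\qquad
\mathbb E\operatorname{dist}^2(\bar v,Z(0,h])\ge\|\bar v\|^2/8 .
$$

Fix such a family, and write $\bar v=\sqrt\delta\,\zeta$ with $\|\zeta\|=1$ and $0<\delta\le1$.

### B. A renewal identity

The minimizer of our instance will consist of the tensors $\zeta^{\otimes i}$. By time $t$, an algorithm will be confined to the spaces

$$
W_i(t)=\sum_{0\le t_0\le\dots\le t_i\le t}Z(t_0,t_1]\otimes\dots\otimes Z(t_{i-1},t_i],\qquad W_0(t)=\mathbb R .
$$

A vector can be far from each of several subspaces and still belong to their sum, so a union bound does not apply. However, the projection on $W_i(t)$ can be computed exactly. Let $P_W$ be the orthogonal projection on $W$, and set $a_i(t)=\|P_{W_i(t)}\zeta^{\otimes i}\|^2$.

**Lemma 4.** Let $\tau_1,\tau_2,\dots$ be i.i.d. with $\mathbb P(\tau_1\le t)=\mathbb E\|P_{Z(0,t]}\zeta\|^2$. Then

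$$
\mathbb E\,a_i(t)=\mathbb P(\tau_1+\dots+\tau_i\le t).
$$

*Proof.* We have $W_{i+1}(t)=\sum_{s\le t}W_i(s)\otimes Z(s,t]$. The space $W_i(s)$ increases with $s$, while $Z(s,t]$ decreases with $s$. With $W_i(-1)=\{0\}$, this gives the orthogonal decomposition

$$
W_{i+1}(t)=\bigoplus_{s=0}^t\big(W_i(s)\ominus W_i(s-1)\big)\otimes Z(s,t].
$$

Hence

$$
a_{i+1}(t)=\sum_{s=0}^t\big(a_i(s)-a_i(s-1)\big)\,\|P_{Z(s,t]}\zeta\|^2 .
$$

The first factor depends on $\xi^1,\dots,\xi^s$ and the second on $\xi^{s+1},\dots,\xi^t$. Taking expectations gives the convolution formula for a sum of independent variables, and the claim follows by induction. ∎

### C. The instance

Split $V$ into disjoint sets $V_1,V_2$, each of size at least $N/3$. We also need two sets $A,B$ with the following property:

$$
\text{every path between $A$ and $B$ meets $H$, endpoints included.} \tag{4}
$$

- For the general class, take $A=V$ and $B=H$.
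- For $g=0$, the hub and the two sides of the separator partition $V$. Estimating the three partial sums separately shows that one part $A$ has $Q_A\ge Q/3$. Take $B=V$ if $A=H$, and $B=V\setminus A$ otherwise. Then $|B|\ge N/3$.

Apply Lemma 3 to $A$. Let $\sigma=L\delta/12$, and define $q\in(0,1)$ by $\sigma(1-q)^2=\mu q$. With $\lambda=-\ln q$, this reads $2(\cosh\lambda-1)=12/(\delta\kappa)$, so

$$
1-q\le\lambda\le\sqrt{12/(\delta\kappa)} . \tag{5}
$$

Let $u_n=v_n/\|v_n\|$, with $u_n=0$ if $v_n=0$, and set

$$
\beta_n=q\langle u_n,\zeta\rangle+\sqrt\delta\,(1-q)\|v_n\| .
$$

Denote by $u_n^*$ the contraction of the last tensor factor, $u_n^*(x\otimes y)=\langle u_n,y\rangle x$.

The variable is $x=(x_0,\dots,x_m)$, where $x_j\in K^{\otimes\lfloor j/5\rfloor}$ and $m$ is large. For $j<m$, link $j$ couples $x_j$ and $x_{j+1}$. There are two kinds of links.

- For $j\equiv0,1,2,3\pmod5$, link $j$ is *held* by $B,V_1,V_2,B$ respectively. It contributes $\frac\sigma2\|x_j-x_{j+1}\|^2$ to $F$. In the general class, the links held by $B=H$ form the function $g$. Any other such link, held by a set $S$, is added with the factor $N/|S|\le3$ to each $f_n$ with $n\in S$.
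- For $j\equiv4\pmod5$, link $j$ is held by $A$. It adds $\frac\sigma{2\delta}\|\beta_nx_j-u_n^*x_{j+1}\|^2$ to $f_n$.

Finally, every $f_n$ contains the terms $\frac{\sigma(1-q)}2\|x_m\|^2-(\sigma(1-q)+\mu)x_0$.

**Lemma 5.** If $\kappa\ge12N$, this instance satisfies Assumption 1, and $x_j^\star=q^j\zeta^{\otimes\lfloor j/5\rfloor}$.

*Proof.* Since $\|v_n\|\le\sqrt N$, (5) gives $|\beta_n|\le2$. The Hessian form of each link of $f_n$ is then at most $6(\sigma/\delta)(\|x_j\|^2+\|x_{j+1}\|^2)$. Each block occurs in at most two quadratic terms, so $\nabla^2f_n\le12\sigma/\delta=L$.

We claim that, at the stated point, the contribution of link $j$ to $\nabla F$ is $\sigma(1-q)x_j^\star$ in block $j$ and $-\sigma(1-q)x_{j+1}^\star/q$ in block $j+1$. This is immediate for links of the first kind. For the second kind,

$$
\beta_nx_j^\star-u_n^*x_{j+1}^\star=\sqrt\delta\,(1-q)\|v_n\|\,x_j^\star, \tag{6}
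$$

and the claim follows from $\frac1N\sum_n\beta_n\|v_n\|=\sqrt\delta$ and $\frac1N\sum_n\|v_n\|u_n=\sqrt\delta\,\zeta$.

For $1\le j\le m$, block $j$ of $\nabla F$ is therefore $(\mu-\sigma(1-q)^2/q)\,x_j^\star=0$. Block $0$ vanishes by the choice of the linear term. ∎

**Lemma 6.** After step $t$, every vector $x$ in the memory of any agent satisfies

$$
x_j\in W_i(t)\otimes K^{\otimes(\lfloor j/5\rfloor-i)}\qquad\text{whenever } j\ge5i+2 .
$$

*Proof.* Let $\alpha$ be a wake-up. A *history of length $j$* is a sequence $\alpha_0\preceq\dots\preceq\alpha_{j-1}\preceq\alpha$ in which the agent of $\alpha_l$ holds link $l$. Its tensor is $u_{n_1}\otimes\dots\otimes u_{n_{\lfloor j/5\rfloor}}$, where $n_k$ is the agent of $\alpha_{5k-1}$. Let $S_j(\alpha)$ be the span of these tensors, with $S_0(\alpha)=\mathbb R$. The space $S(\alpha)=\bigoplus_jS_j(\alpha)$ increases along $\preceq$.

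Suppose that the agent $n$ of $\alpha$ holds link $j$. We can append $\alpha$ to a history of length $j$, and we can truncate a history of length $j+1$. For a link of the first kind, this gives $S_j(\alpha)=S_{j+1}(\alpha)$. For the second kind, it gives

$$
S_j(\alpha)\otimes u_n\subset S_{j+1}(\alpha),\qquad u_n^*S_{j+1}(\alpha)\subset S_j(\alpha).
$$

Thus $S(\alpha)$ is invariant under the Hessian of each function available to $n$, and it contains the gradient of the linear term. It is therefore closed under the gradients and proximity operators available to $n$. By induction on time, it contains the memory of $n$ at $\alpha$.

Now take a history of length $j\ge5i+2$ ending by time $t$. For $0\le k\le i$, let $t_k$ be the time of $\alpha_{5k+1}$. Let $1\le k\le i$. Since $V_1$ and $V_2$ are disjoint, $\alpha_{5k-3}$ occurs strictly after $t_{k-1}$. By (4), there is a hub wake-up between $\alpha_{5k-2}$ and $\alpha_{5k-1}$, and one between $\alpha_{5k-1}$ and $\alpha_{5k}$, endpoints included. Both have times in $(t_{k-1},t_k]$. Hence $n_k\in U(t_{k-1},t_k]$, and $u_{n_1}\otimes\dots\otimes u_{n_i}\in W_i(t)$. ∎

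Appendix C combines these lemmas.

## V. Illustrations

In the first three examples, the graph is complete and $H=V$. In all four, Theorem 1 also applies with $g=0$. Testing (2) on a normalized indicator gives

$$
e(h)^2\ge\frac{|A|}N\,\mathbb P(U_h\cap A=\emptyset)\qquad\text{for every }A\subset V. \tag{7}
$$

### A. Independent agents

Let the agents wake up independently, with smallest probability $p$. The weights $w_n=1/(N\,\mathbb P(n\in U_h))$ give

$$
e(h)^2\le\frac1{N(\exp(ph)-1)}\le\frac2{Np^2h^2}.
$$

Applying (7) to the slowest agent, with $h=\lfloor1/(2p)\rfloor$, shows that $Q$ is of order $1+1/(p\sqrt N)$. For $p=1/N$ we recover the rate $\sqrt{N\kappa}$ of [7], [8].

### B. Rows and columns

Arrange $N=m^2$ agents in a square array. At each step, one uniform row and one independent uniform column wake up.

After $h$ steps, add the average over the sampled rows to the average over the sampled columns, and subtract the average over the $h^2$ crossings, all counted with multiplicity. To find the error, write

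$$
\varphi(a,b)=\bar\varphi+\varphi_1(a)+\varphi_2(b)+\varphi_{12}(a,b),
$$

where the last three terms are centered in each of their variables. The error is minus the average of $\varphi_{12}$ over the crossings. These $h^2$ terms are orthogonal, so $e(h)\le1/h$ and $Q\le2$. Up to logarithms, the network is as fast as if all agents were always awake.

If two independent uniform rows wake up instead, every agent keeps the same wake-up probability. But (7), applied to one row with $h=\lfloor m/4\rfloor$, gives $Q\ge N^{1/4}/6$.

### C. Waiting times do not give the rate

Splitting Nesterov's chain between a group $A$ and its complement gives a lower bound of order $\sqrt{\kappa|A|/N}\,\big/\,\mathbb P(\xi^1\cap A\ne\emptyset)$. For the following law, all these bounds are at most $\sqrt\kappa$, while Theorem 1 gives order $N^{1/24}\sqrt\kappa$.

**Proposition 1.** For $N=m^6$ with $m\ge2$, there is a law such that $\mathbb P(\xi^1\cap A\ne\emptyset)\ge\sqrt{|A|/N}$ for every $A\subset V$, and $Q\ge N^{1/24}/9$.

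*Proof.* Identify the agents with the labelings of the six edges of a tetrahedron by $\{1,\dots,m\}$. A *cell* is the set of agents with prescribed labels on the three edges at one vertex. Let $\xi^1$ be uniform among the $4m^3$ cells.

Let $A_1,\dots,A_4$ be the projections of $A$ on these four triples of edges. Each edge belongs to two triples, so Shearer's inequality [17] gives $|A|^2\le\prod_k|A_k|$. Hence

$$
\mathbb P(\xi^1\cap A\neq\emptyset)=\frac{\sum_k|A_k|}{4m^3}\ge\frac{\sqrt{|A|}}{m^3}.
$$

Let $h=\lfloor\sqrt m\rfloor$. Two independent cells meet with probability at most $1/m$, so $\xi^1,\dots,\xi^h$ are pairwise disjoint with probability at least $1/2$. Take orthonormal vectors $b_0$ and $b_S$, one for each cell $S$, and set

$$
v_n=\frac1{\sqrt5}\Big(h^{-1/2}b_0+\sum_{S\ni n}b_S\Big),\qquad
y=b_0-h^{-1/2}\sum_{t=1}^hb_{\xi^t}.
$$

Then $\|v\|_V\le1$. When the sampled cells are disjoint, $y$ is orthogonal to every $v_n$ with $n\in U_h$, and

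$$
\|y\|^2=2,\qquad \langle y,\bar v\rangle=\frac{1-h/m^3}{\sqrt{5h}}\ge\frac1{2\sqrt{5h}} .
$$

Therefore $e(h)^2\ge1/(80h)$, and $Q\ge m^{1/4}/9$. ∎

### D. A multi-hop network

Let the hub be one agent that is always awake. Attach to it at least two paths of $d\ge2$ agents each, and let these agents wake up independently with probability $p\le1/N$. Then $Q$ is of order $p^{-1}N^{-1/(2d-1)}$, with constants depending on $d$.

Indeed, an answer from a leaf needs $2d-1$ successive wake-ups, so it arrives within $h$ steps with probability $\rho=\mathbb P(\mathrm{Bin}(h-2,p)\ge2d-1)\le(ph)^{2d-1}$. Applying (7) to the set of leaves gives the lower bound. For the upper bound, use the weights of Section V-A. The paths are independent, so for $h\ge4d$,

$$
e(h)^2\le\frac{d(1-\rho)}{N\rho}\le\frac{C_d}{N(ph)^{2d-1}} .
$$

It remains to combine this with $e(h)\le1$.

## VI. Conclusions and Perspectives

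For ill-conditioned instances of (1) and span algorithms, the graph and the activation law affect the optimal rate only through $Q$, up to a factor $(\ln N)^{3/2}$.

Several questions remain open. We do not know whether this factor is needed, or whether the lower bound extends beyond span algorithms. For $g=0$ on a graph with no balanced clique separator, our upper bound holds for every choice of hub, but we have not proved a matching lower bound. It would also be useful to reach the same rate with short messages and without knowing the activation law.

## Appendix

### A. Proof of Theorem 3

*Duration.* By Lemma 2, Step 2 lasts at most $35Q\sum_i\pi_{i+1}2^i\le35QJ$ steps on average. Step 4 lasts at most $35QJ+2^{1-J}T_c\le47QJ$, by Lemma 1 and $2^J\ge\sqrt N$.

*Gradient error.* Consider the state after Step 1. For $0\le j<J$, set

$$
b_j=\nabla f(y_j)-\nabla f(y_{j+1}),\qquad
s_j=\frac1N\sum_n\|\nabla f_n(y_j)-\nabla f_n(y_{j+1})\|^2 .
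$$

At every iteration, $d_J=\nabla f(y_J)$ and

$$
\mathbb E\|d_j-b_j\|^2\le4^{-j}\,\mathbb Es_j\qquad(0\le j<J). \tag{8}
$$

For $j=0$, this is Jensen's inequality, since $d_0=0$. For $j\ge1$ it holds initially, and we check that Step 4 preserves it. The variable $\ell$ is independent of the past. If $\ell<j$, then $d_j$, $b_j$ and $s_j$ do not change. If $\ell=j$, Lemma 2 applies. If $\ell>j$, all three become zero.

Given the state, the mean of $G$ is $d_J+\sum_{j<J}b_j=\nabla f(y_0)$. Let $\chi=G-\nabla f(y_0)$. Bounding the conditional variance by the second moment of the correction term, and using Lemma 2 and (8), we get

$$
\mathbb E\|\chi\|^2\le\sum_{j=0}^{J-1}\frac{2\cdot4^{-j}}{\pi_{j+1}}\,\mathbb Es_j\le4\sum_{j=0}^{J-1}2^{-j}\,\mathbb Es_j .
$$

Let $D_j=f(y_j)-f(y_0)-\langle\nabla f(y_0),y_j-y_0\rangle$, so that $D_0=0$. Convexity and smoothness of the $f_n$ give $\frac1N\sum_n\|\nabla f_n(y_j)-\nabla f_n(y_0)\|^2\le2LD_j$. Thus $s_j\le4L(D_j+D_{j+1})$, and

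$$
\mathbb E\|\chi\|^2\le48L\sum_{j=1}^J\pi_j\,\mathbb ED_j . \tag{9}
$$

*One iteration.* Write $\Delta(x)=F(x)-F^\star$. The parameters satisfy $\theta\eta=1/(100L)$, $\theta\le1/2$ and $r\le2^{-J}$. Since $u=\theta z^++(1-\theta)\sum_j\pi_jy_j$, smoothness of $f$ and convexity of $f$ and $\psi$ give

$$
\Delta(u)\le(1-\theta)\sum_j\pi_j\big(\Delta(y_j)-D_j\big)
+\theta\big[\langle\nabla f(y_0),z^+-x^\star\rangle+\psi(z^+)-\psi(x^\star)\big]
+\frac{L\theta^2}2\|z^+-z\|^2 .
$$

The optimality of $z^+$ and the strong convexity of $\psi$ give

$$
\langle G,z^+-x^\star\rangle+\psi(z^+)-\psi(x^\star)
\le\frac{\|z-x^\star\|^2-(1+2r)\|z^+-x^\star\|^2-\|z^+-z\|^2}{2\eta}.
$$

Moreover,

$$
-\langle\chi,z^+-x^\star\rangle\le-\langle\chi,z-x^\star\rangle+\eta\|\chi\|^2+\frac{\|z^+-z\|^2}{4\eta},
$$

and the first term on the right has mean zero.

We combine the three inequalities. The coefficient of $\|z^+-z\|^2$ is negative. By (9), $\theta\eta\,\mathbb E\|\chi\|^2\le(1-\theta)\sum_j\pi_j\mathbb ED_j$. We obtain

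$$
\mathbb E\Delta(u)+\frac{\theta(1+2r)}{2\eta}\mathbb E\|z^+-x^\star\|^2
\le(1-\theta)\sum_j\pi_j\mathbb E\Delta(y_j)+\frac\theta{2\eta}\mathbb E\|z-x^\star\|^2 . \tag{10}
$$

*Lyapunov function.* Let $p_j=\mathbb P(\ell\ge j)=2^{1-j}$ and $\omega_j=(1-\theta)\pi_j/(p_j-r)$. Then $1/4\le\omega_j\le2$, and

$$
\sum_j\omega_jp_j=1-\theta+r\sum_j\omega_j\le1,\qquad
\omega_j(1-p_j)+(1-\theta)\pi_j=(1-r)\omega_j .
$$

Define

$$
\Psi=\sum_{j=1}^J\omega_j\Delta(y_j)+\frac{\theta(1+2r)}{2\eta}\|z-x^\star\|^2 .
$$

Step 4 replaces $y_j$ by $u$ with probability $p_j$, independently of everything drawn before. By (10) and $(1+2r)^{-1}\le1-r$, each iteration multiplies $\mathbb E\Psi$ by at most $1-r$.

Since $\theta/\eta=J\mu$ and $\frac\mu2\|x^0-x^\star\|^2\le\Delta(x^0)$, the initial value of $\Psi$ is at most $4J\Delta(x^0)$. The standard bound for one proximal gradient step gives $\Delta(x^0)\le\frac L2\|x^\star\|^2$. Finally, $\Delta(\hat y)\le4\Psi/J$ by convexity. ∎

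### B. Proof of Lemma 3

All families in this proof vanish outside $A$. Let $Q'$ be the supremum of $(h+1)\|\bar v\|$ over the pairs $(h,v)$ with $\|v\|_V=1$ and $\mathbb E\operatorname{dist}^2(\bar v,Z(0,h])\ge\|\bar v\|^2/8$. It suffices to show that $Q_A\le4Q'$, and we may assume $Q'<\infty$.

Fix $h$. The distance from $\bar v$ to a subspace is at most $\|\bar v\|$. Hence every $v$ with $\|v\|_V=1$ satisfies

$$
\min_w\Big\{\mathbb E\Big\|\sum_{n\in U_h}w_nv_n-\bar v\Big\|^2-\frac18\|\bar v\|^2\Big\}\le\frac{Q'^2}{(h+1)^2}.
$$

The expression in braces is convex in $w$ and linear in the Gram matrix of $v$. This matrix ranges over the compact convex set of positive semidefinite matrices indexed by $A$ with trace $N$. By the minimax theorem [18] and coercivity, a single rule $w'$ satisfies the bound for all $v$. In particular, for every scalar family,

$$
\mathbb E\Big(\sum_{n\in U_h}w_n'\varphi_n-\bar\varphi\Big)^2\le\frac18\bar\varphi^2+\frac{Q'^2}{(h+1)^2}\|\varphi\|_V^2 . \tag{11}
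$$

We reduce the first term by subtracting a preliminary estimate. Let $\|\varphi\|_V\le1$, and let $Y$ be the estimator attaining $e_A(h)$ on the window $(0,h]$. The family $\nu=(N/|A|)\mathbf 1_A$ has mean one. Applying the rule $w'$ to the next window, form

$$
Y+\sum_{n\in U(h,2h]}w_n'(\varphi_n-Y\nu_n).
$$

This estimator is linear in $\varphi$ and uses only agents of $U_{2h}$.

The family $\bar\varphi\nu$ is the orthogonal projection of $\varphi$ on $\mathbb R\nu$. The zero estimator shows that $e_A(h)^2\le|A|/N$. Therefore

$$
\mathbb E\|\varphi-Y\nu\|_V^2=\|\varphi-\bar\varphi\nu\|_V^2+\frac N{|A|}\mathbb E(Y-\bar\varphi)^2\le2 .
$$

Conditioning on the first window and applying (11) to $\varphi-Y\nu$ gives

$$
e_A(2h)^2\le\frac18e_A(h)^2+\frac{2Q'^2}{(h+1)^2}.
$$

Since $e_A$ is nonincreasing, both $h'=2h$ and $h'=2h+1$ satisfy $(h'+1)^2e_A(h')^2\le\frac12Q_A^2+8Q'^2$. Taking the supremum, and using $Q_A\le Q<\infty$, we get $Q_A\le4Q'$. ∎

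### C. Proof of the lower bound in Theorem 1

We use the instance of Section IV-C, for which $(h+1)\sqrt\delta\ge Q/15$.

First we bound $\delta$ from below. The distance in Lemma 3 is zero when $U_h=V$, so $\mathbb P(U_h\ne V)\ge1/8$. Hence $h+1\le8T_c\le48QJ\sqrt N$, and $\sqrt\delta\ge1/(720J\sqrt N)$. By choosing $C$ large, we can thus make $\delta\kappa$ exceed any given universal constant.

Let $i$ be the largest integer with $q^{10i+4}\ge\sqrt\varepsilon$. By (5), for $C$ large enough,

$$
i\ge100\qquad\text{and}\qquad i\ge c'\sqrt{\delta\kappa}\,\ln(1/\varepsilon),
$$

where $c'>0$ is universal. Choose $m$ so large that $\sum_{j=5i+2}^mq^{2j}\ge\frac12q^{10i+4}\|x^\star\|^2$. By Lemmas 5 and 6, every output $x$ after step $t$ satisfies

$$
\|x-x^\star\|^2\ge(1-a_i(t))\sum_{j=5i+2}^mq^{2j}\ge\frac{1-a_i(t)}2\sqrt\varepsilon\,\|x^\star\|^2 .
$$

Since $\varepsilon\le1/16$, the required accuracy implies $a_i(t)\ge1/2$.

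Lemma 3 says that $\mathbb P(\tau_1\ge h+1)\ge1/8$. If $t<(h+1)i/16$, then Lemma 4 and Chebyshev's inequality give

$$
\mathbb Ea_i(t)\le\mathbb P\big(\mathrm{Bin}(i,1/8)<i/16\big)\le\frac{28}i\le0.28 .
$$

By Markov's inequality, the probability of success is then at most $0.56<2/3$. It follows that

$$
T^\star(\kappa,\varepsilon)\ge\frac{(h+1)i}{16}\ge c\,Q\sqrt\kappa\,\ln\frac1\varepsilon .
$$

When $H$ is a balanced separator, the instance can be taken with $g=0$. ∎

### D. Proof of Theorem 2

*Upper bound.* We use smoothing and regularization, as in [7]. Replace each $g_n$ by its Moreau envelope with parameter $\varepsilon/(2M^2)$, whose gradient is computed from the proximity operator of $g_n$. (If $M=0$, the $g_n$ are constant.) This lowers $F$ by at most $\varepsilon/4$. Then add $\frac\mu2\|x\|^2$ with $\mu=\varepsilon/(2R^2)$.

The new function $\tilde F$ has the form (1), with smoothness constant $\tilde L=L+2M^2/\varepsilon$ and condition number $\kappa\in[2\kappa_\varepsilon,4\kappa_\varepsilon]$. Its minimizer $\tilde x$ satisfies

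$$
F^\star-\frac\varepsilon4+\frac\mu2\|\tilde x\|^2\le\tilde F(\tilde x)\le F^\star+\frac\varepsilon4 .
$$

Thus $\tilde L\|\tilde x\|^2\le\kappa\varepsilon$, and every $\varepsilon/2$-minimizer of $\tilde F$ is an $\varepsilon$-minimizer of $F$. Theorem 3 and Markov's inequality give the bound.

*Lower bound.* Take the instance of Section IV-C for the general class, with accuracy $1/16$, with $\mu=32\varepsilon/R^2$, and with a smoothness constant $L_0$ chosen below. Rescale its linear term so that $\|x^\star\|=R$, and include $\frac\mu2\|x\|^2$ in $g$. By strong convexity, an $\varepsilon$-minimizer satisfies $\|x-x^\star\|^2\le R^2/16$. If $LR^2/\varepsilon\ge\kappa_\varepsilon/2$, take $L_0=L$ and $g_n=0$, and apply Appendix C.

Otherwise, take $L_0=M^2/(64\varepsilon)$, so that $L_0/\mu\ge\kappa_\varepsilon/4096$. Let $\phi_n$ be the quadratic part of $f_n$, and let $M_n=\|\nabla\phi_n(x^\star)\|$. By (6) and the definition of $q$, link $j$ contributes $\frac{\mu q}2\|x_j^\star\|^2$ to $F(x^\star)$. The term in $x_m$ is negligible for large $m$. Hence

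$$
\frac1N\sum_nM_n^2\le\frac{2L_0}N\sum_n\phi_n(x^\star)\le2L_0\mu R^2=M^2 .
$$

Keep only the linear term in $f_n$, and define

$$
g_n(x)=\inf_y\{\phi_n(y)+M_n\|x-y\|\}.
$$

This function is convex and $M_n$-Lipschitz, and $\nabla\phi_n(x^\star)\in\partial g_n(x^\star)$. The objective is therefore still $\mu$-strongly convex with minimizer $x^\star$.

It remains to check Lemma 6. For a wake-up $\alpha$ of Agent $n$, the space $S(\alpha)$ is invariant under $\nabla^2\phi_n$. The orthogonal reflection through $S(\alpha)$ thus preserves $\phi_n$ and the norm, and hence preserves $g_n$. It follows that $\operatorname{prox}_{\gamma g_n}$ commutes with this reflection and maps $S(\alpha)$ into itself. Lemma 6 and Appendix C then apply without change. ∎
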